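# A Short Proof of the Outer Limit Formula for the Limiting Normal Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel and Pištěk proved that the limiting normal operator of a lower semicontinuous quasiconvex function on $\mathbb R^m$ is the outer limit of the usual normal operator, and that it is quasimonotone and outer semicontinuous. We obtain the outer limit formula by minimizing the function over a suitable ball and expanding a square. Both properties then follow directly. We also shorten the proofs of their rule for a finite maximum of continuous quasiconvex functions, under their qualification condition, and of their comparison with the limiting subdifferential.

**Keywords** Quasiconvex function · Sublevel set · Limiting normal operator · Quasimonotonicity

**Mathematics Subject Classification (2020)** 49J52 · 26B25 · 47H05 · 90C26

## 1 Introduction

First order information on a quasiconvex function is carried by the normal cones to its sublevel sets. The continuity of these cones was studied by Borde and Crouzeix [5]. The normal operator built on sublevel sets is quasimonotone, but its graph need not be closed. Passing to strict sublevel sets may in turn destroy quasimonotonicity. This led Aussel and Hadjisavvas [2] to the adjusted normal operator, whose continuity was further examined in [4, 7].

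A local alternative, the *limiting normal operator*, is due to Aussel and Pištěk [3]. Their central result, which we take as the main theorem of that paper, concerns a lower semicontinuous quasiconvex function $f:\mathbb R^m\to\mathbb R$. It says that this operator is the outer limit of the usual normal operator [3, Theorem 2]. Moreover, it is quasimonotone, outer semicontinuous, and lies between the usual and the adjusted operators [3, Theorem 3].

The proof in [3], which is the only one known to us, obtains one inclusion of the formula from a polarity theorem for set limits [1, Theorem 1.1.8] and the bipolar theorem. For the other inclusion, the limiting sublevel set is first computed explicitly, and two cases are distinguished. In the harder case, the strict sublevel set is exhausted by a monotone sequence of sublevel sets, and a theorem on convergence of projections under Painlevé–Kuratowski convergence is applied. Quasimonotonicity is then inherited from the adjusted operator through [2, Proposition 3.3].

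The purpose of this note is to prove the same theorem without any of these steps. To approximate a limiting normal $v$ at $\bar x$, we minimize $f$ over a ball centered at $\bar x+v$ with radius slightly larger than $\|v\|$, and we take a minimizer nearest to the center. This one point gives the approximation, with an explicit error. Only the Weierstrass theorem and the characterization of a nearest point in a convex set are needed. The idea of projecting $\bar x+v$ onto a sublevel set is taken from [3], and approximating a normal by exact normals at nearby points goes back at least to [6]. Our contribution is the choice of the sublevel set, which removes both the case distinction and the convergence theory.

Section 2 fixes notation. Section 3 contains the whole proof of the main theorem. The last two sections are complements, treating the maximum rule [3, Theorem 6] and the comparison with the limiting subdifferential [3, Theorem 8]. The optimality conditions and the chain rule of [3] are not revisited. No result of [3] is used in our proofs.

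## 2 Preliminaries

We work in the Euclidean space $\mathbb R^m$ with finite valued functions. The *polar cone* of $C\subset\mathbb R^m$ is
$$C^\circ\equiv\{v\in\mathbb R^m:\langle v,y\rangle\le0,\ \forall y\in C\}.$$
Polarity reverses inclusions, a set and its closure have the same polar, and $\emptyset^\circ=\mathbb R^m$. For a set-valued map $M:\mathbb R^m\rightrightarrows\mathbb R^m$, the *outer* and *inner limits* at $\bar x$ are
$$\operatorname*{Limsup}_{x\to\bar x}M(x)\equiv\{y:\exists x_k\to\bar x,\ \exists y_k\in M(x_k),\ y_k\to y\},$$
$$\operatorname*{Liminf}_{x\to\bar x}M(x)\equiv\{y:\forall x_k\to\bar x,\ \exists y_k\in M(x_k),\ y_k\to y\},$$
where $x_k=\bar x$ is allowed. The map $M$ is called

- *outer semicontinuous* if its graph $\operatorname{gph}M$ is closed;
- *quasimonotone* if, for all $(x,x^*),(y,y^*)\in\operatorname{gph}M$,
$$\min\{\langle x^*,y-x\rangle,\ \langle y^*,x-y\rangle\}\le0. \tag{1}$$

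Condition (1) restates the usual implication $\langle x^*,y-x\rangle>0\Rightarrow\langle y^*,y-x\rangle\ge0$.

Two elementary facts will be used. First, the minimizers of a lower semicontinuous function over a nonempty compact set form a nonempty compact set. Second, if $p$ is a point of a convex set $C$ nearest to $c\in\mathbb R^m$, then
$$c-p\in(C-p)^\circ. \tag{2}$$

## 3 Limiting Normals as Limits of Normals

### 3.1 Sublevel Sets and Normal Operators

The *sublevel set* and the *strict sublevel set* of $f:\mathbb R^m\to\mathbb R$ at $x$ are
$$S_f(x)\equiv\{y:f(y)\le f(x)\},\qquad S_f^<(x)\equiv\{y:f(y)<f(x)\}.$$
The function is *quasiconvex* if every $S_f(x)$ is convex. Following [2], the *adjusted sublevel set* is $S^a_f(x)\equiv S_f(x)$ if $x$ is a global minimizer of $f$, and otherwise
$$S_f^a(x)\equiv\{y\in S_f(x):\operatorname{dist}(S_f^<(x),y)\le\operatorname{dist}(S_f^<(x),x)\}.$$
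The operators $N_f$, $N_f^<$ and $N_f^a$ assign to $x$ the polar cones of $S_f(x)-x$, $S_f^<(x)-x$ and $S_f^a(x)-x$, respectively.

**Definition 1** (Limiting sublevel set and limiting normal operator [3]) For a lower semicontinuous quasiconvex function $f$ and $\bar x\in\mathbb R^m$, put
$$S_f^l(\bar x)\equiv\operatorname*{Liminf}_{x\to\bar x}S_f(x),\qquad N_f^l(\bar x)\equiv\big(S_f^l(\bar x)-\bar x\big)^\circ .$$

Taking $y_k=y$ for large $k$ in the definition of the inner limit shows that
$$f(y)\le f(x)\ \text{ for all $x$ near $\bar x$}\quad\Longrightarrow\quad y\in S_f^l(\bar x). \tag{3}$$
This is all that we need to know about $S^l_f$ in this section.

### 3.2 Outer Limit Formula

**Theorem 1** (Outer limit formula) *Let $f:\mathbb R^m\to\mathbb R$ be lower semicontinuous and quasiconvex. Then, for every $\bar x\in\mathbb R^m$,*
$$N_f^l(\bar x)=\operatorname*{Limsup}_{x\to\bar x}N_f(x).$$
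*In other words, $\operatorname{gph}N_f^l$ is the closure of $\operatorname{gph}N_f$.*

*Proof* Let $x_k\to\bar x$ and $v_k\to v$ with $v_k\in N_f(x_k)$. Any $y\in S_f^l(\bar x)$ is a limit of points $y_k\in S_f(x_k)$, and $\langle v_k,y_k-x_k\rangle\le0$ gives $\langle v,y-\bar x\rangle\le0$. Thus $v\in N_f^l(\bar x)$.

Conversely, fix $v\in N_f^l(\bar x)$ and $\varepsilon>0$, and put
$$c\equiv\bar x+v,\qquad B\equiv\{y:\|y-c\|^2\le\|v\|^2+\varepsilon^2\}.$$
Among the minimizers of $f$ over $B$, let $p$ be one nearest to $c$.

A point strictly closer to $c$ than $p$ lies in $B$ and is not a minimizer, so it is not in $S_f(p)$. Hence $p$ is a point of the convex set $S_f(p)$ nearest to $c$, and (2) gives $c-p\in N_f(p)$.

Since $B$ is a neighbourhood of $\bar x$, (3) gives $p\in S_f^l(\bar x)$. Therefore $\langle v,p-\bar x\rangle\le0$, and
$$\|p-\bar x\|^2=\|p-c\|^2-\|v\|^2+2\langle v,p-\bar x\rangle\le\varepsilon^2 .$$
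So $p$ is within $\varepsilon$ of $\bar x$, and the normal $c-p=v-(p-\bar x)$ is within $\varepsilon$ of $v$. As $\varepsilon$ is arbitrary, $v$ belongs to the outer limit. $\square$

### 3.3 Quasimonotonicity and Outer Semicontinuity

The normal operator $N_f$ is quasimonotone because the values of $f$ are totally ordered. This argument is classical; see [8, Proposition 2.5] for a recent cyclic version. Together with Theorem 1, it makes the detour through the adjusted operator unnecessary.

**Theorem 2** (Properties of $N_f^l$) *Let $f:\mathbb R^m\to\mathbb R$ be lower semicontinuous and quasiconvex. Then*

(i) *$N_f^l$ is outer semicontinuous,*

(ii) *$N_f^l$ is quasimonotone,*

(iii) *$N_f(x)\subset N_f^l(x)\subset N_f^a(x)\subset N_f^<(x)$ for all $x\in\mathbb R^m$.*

*Proof* (i) By Theorem 1, the graph of $N_f^l$ is a closure.

(ii) Let $x^*\in N_f(x)$ and $y^*\in N_f(y)$. By symmetry we may assume $f(y)\le f(x)$, and then $\langle x^*,y-x\rangle\le0$. Thus (1) holds on $\operatorname{gph}N_f$. Its left-hand side is continuous, so it also holds on the closure $\operatorname{gph}N_f^l$.

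(iii) The first inclusion is contained in Theorem 1, and the last follows from $S_f^<(x)\subset S_f^a(x)$. Consider the middle one. If $x$ is a local minimizer of $f$, then $S_f^a(x)\subset S_f(x)\subset S_f^l(x)$ by (3). Otherwise $\operatorname{dist}(S_f^<(x),x)=0$, so $S_f^a(x)\subset\operatorname{cl}S_f^<(x)$, while $S_f^<(x)\subset S_f^l(x)$ by (3) and lower semicontinuity. In both cases it remains to take polars. $\square$

This completes the proof of [3, Theorems 2 and 3].

*Remark 1* Theorems 1 and 2 hold with the same proofs in any real Hilbert space, all limits being taken in norm. Indeed, finite dimension served only for the existence of $p$. In a Hilbert space, $B$ is weakly compact and $f$ is weakly lower semicontinuous, since its sublevel sets are closed and convex. So the minimizers of $f$ over $B$ form a nonempty closed convex set, which has a point nearest to $c$.

## 4 Calculus Rule for a Finite Maximum

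We first recover the explicit formula of [3, Theorem 1] for the functions of Definition 1.

**Lemma 1** (Explicit formula for $S^l_f$) *Let $f:\mathbb R^m\to\mathbb R$ be lower semicontinuous and quasiconvex. Then $S_f^l(\bar x)=S_f(\bar x)$ if $\bar x$ is a local minimizer of $f$, and $S_f^l(\bar x)=\operatorname{cl}S_f^<(\bar x)$ otherwise.*

*Proof* The inclusions "$\supset$" follow from (3), lower semicontinuity and the closedness of inner limits. For "$\subset$", test the inner limit with $x_k=\bar x$ in the first case, and with a sequence $x_k\to\bar x$ such that $f(x_k)<f(\bar x)$ in the second. $\square$

In particular, $S_f^l(\bar x)$ is a closed convex subset of $S_f(\bar x)$ containing $\bar x$.

As in [3], we use the standard intersection rule [10, Theorem 6.42]. Let finitely many closed convex sets $C_i$ contain $\bar x$, and suppose that vectors $v_i\in(C_i-\bar x)^\circ$ can sum to zero only if they all vanish. Then
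$$\Big(\bigcap_iC_i-\bar x\Big)^\circ\subset\sum_i(C_i-\bar x)^\circ. \tag{4}$$
The calculus of inner limits of intersections, also used in [3], can be avoided.

**Theorem 3** (Maximum rule) *Let $\{f_i:\mathbb R^m\to\mathbb R\}_{i\in I}$ be a finite family of continuous quasiconvex functions, $g\equiv\max_{i\in I}f_i$ and $I(\bar x)\equiv\{i\in I:f_i(\bar x)=g(\bar x)\}$. Assume that vectors $v_i\in N_{f_i}^l(\bar x)$, $i\in I(\bar x)$, can sum to zero only if they all vanish. Then*
$$N_g^l(\bar x)\subset\sum_{i\in I(\bar x)}N_{f_i}^l(\bar x).$$

*Proof* Put $C\equiv\bigcap_{i\in I(\bar x)}S_{f_i}^l(\bar x)$ and $O_i\equiv\{y:f_i(y)<g(\bar x)\}$. The sets $O_i$ are open and convex, and $U\equiv\bigcap_{i\notin I(\bar x)}O_i$ is a neighbourhood of $\bar x$ (with $U=\mathbb R^m$ if all indices are active). We claim that $C\cap U\subset S_g^l(\bar x)$.

Let $y\in C\cap U$, so that $g(y)\le g(\bar x)$. If $\bar x$ is a local minimizer of $g$, then $y\in S_g^l(\bar x)$ by Lemma 1. Otherwise $\bar x$ is not a local minimizer of any active $f_i$, and Lemma 1 together with $y\in U$ gives $y\in\operatorname{cl}O_i$ for all $i\in I$. Choose $z\in S_g^<(\bar x)=\bigcap_{i\in I}O_i$. The segment $]y,z]$ lies in each $O_i$, so $y\in\operatorname{cl}S_g^<(\bar x)=S_g^l(\bar x)$.

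Since $C$ is convex and contains $\bar x$, the claim yields $N_g^l(\bar x)\subset((C\cap U)-\bar x)^\circ=(C-\bar x)^\circ$. Now apply (4). $\square$

## 5 Comparison with the Limiting Subdifferential

In this section $f:\mathbb R^m\to\mathbb R$ is only assumed to be lower semicontinuous. For a closed set $C$ and $x\in C$, the *regular normal cone* $\widehat N_C(x)$ consists of the vectors $v$ such that $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in C$. It is the polar of the tangent cone [10, Proposition 6.5], and it equals $(C-x)^\circ$ when $C$ is convex. The *limiting normal cone* $N_C(\bar x)$ is the outer limit of $\widehat N_C(x)$ as $x\to\bar x$ in $C$. The *limiting* and *singular subdifferentials* are
$$\partial f(\bar x)\equiv\{v:(v,-1)\in N_{\operatorname{epi}f}(\bar x,f(\bar x))\},\qquad \partial^\infty f(\bar x)\equiv\{v:(v,0)\in N_{\operatorname{epi}f}(\bar x,f(\bar x))\}.$$
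Normals to an epigraph form a cone and have nonpositive last coordinate. Hence, with $\operatorname{cone}\{A\}\equiv\bigcup_{\lambda\ge0}\lambda A$,
$$\operatorname{cone}\{\partial f(\bar x)\}\cup\partial^\infty f(\bar x)=\{v:\ \exists\beta,\ (v,\beta)\in N_{\operatorname{epi}f}(\bar x,f(\bar x))\}. \tag{5}$$

**Definition 2** (General limiting normal operator [3]) For a lower semicontinuous function $f$, put
$$N_f^l(\bar x)\equiv\operatorname*{Limsup}_{x\to\bar x,\ f(x)\to f(\bar x)}\widehat N_{S_f(x)}(x).$$

For quasiconvex $f$ this agrees with Definition 1. Indeed, the points $p$ in the proof of Theorem 1 satisfy $f(p)\le f(\bar x)$, so $f(p)\to f(\bar x)$ as $\varepsilon\to0$ by lower semicontinuity.

The proof of the next theorem in [3] relies on the estimate [10, Proposition 10.3] for normals to sublevel sets and on results about images of outer limits. We replace both by a direct use of the standard quadratic penalty method of variational analysis [9, 10].

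**Theorem 4** (Subdifferential and $N_f^l$) *Let $f:\mathbb R^m\to\mathbb R$ be lower semicontinuous and $\bar x\in\mathbb R^m$. Then*
$$\operatorname{cone}\{\partial f(\bar x)\}\cup\partial^\infty f(\bar x)\subset N_f^l(\bar x),$$
*and equality holds if $0\notin\partial f(\bar x)$.*

*Proof* Let $G$ be the set of triples $(x,t,v)$ such that $(x,t)\in\operatorname{epi}f$ and $(v,\beta)\in\widehat N_{\operatorname{epi}f}(x,t)$ for some $\beta$. We first show that
$$v\in N_f^l(\bar x)\iff(\bar x,f(\bar x),v)\in\operatorname{cl}G. \tag{6}$$

Suppose that $(x_k,t_k,v_k)\in G$ tends to $(\bar x,f(\bar x),v)$. Since $S_f(x_k)\times\{t_k\}\subset\operatorname{epi}f$, we have $v_k\in\widehat N_{S_f(x_k)}(x_k)$. Also $f(x_k)\le t_k$, so $f(x_k)\to f(\bar x)$ by lower semicontinuity. Thus $v\in N_f^l(\bar x)$.

For the converse it suffices to prove that $(x,f(x),v)\in\operatorname{cl}G$ whenever $v\in\widehat N_{S_f(x)}(x)$. Fix $s>0$ and, for $k\ge1$, let $(y_k,t_k)$ minimize
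$$\|y-x-sv\|^2+k\,(t-f(x))^2$$
over the closed set $\operatorname{epi}f$. The negative gradient at a minimizer is a regular normal, so $(y_k,t_k,v-(y_k-x)/s)\in G$. Comparison with $(x,f(x))$ shows that the minimum is at most $s^2\|v\|^2$. Hence $t_k\to f(x)$, and $(y_k)$ has a cluster point $p_s\in S_f(x)$ with
$$\|p_s-x\|^2\le2s\langle v,p_s-x\rangle,\qquad \big(p_s,\ f(x),\ v-(p_s-x)/s\big)\in\operatorname{cl}G.$$
Let $s\searrow0$. The inequality first gives $p_s\to x$. Then $\langle v,p_s-x\rangle\le o(\|p_s-x\|)$, and the same inequality gives $(p_s-x)/s\to0$. This proves (6).

The inclusion in the theorem follows from (5) and (6). Finally, let $0\notin\partial f(\bar x)$ and $v\in N_f^l(\bar x)$. By (6) there are $(v_k,\beta_k)\in\widehat N_{\operatorname{epi}f}(x_k,t_k)$ with $(x_k,t_k,v_k)\to(\bar x,f(\bar x),v)$. If $(\beta_k)$ were unbounded, a subsequence of $(v_k,\beta_k)/|\beta_k|$ would tend to $(0,-1)$, giving $0\in\partial f(\bar x)$. So $(\beta_k)$ has a cluster point $\beta$, and $(v,\beta)\in N_{\operatorname{epi}f}(\bar x,f(\bar x))$. Equality now follows from (5). $\square$
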